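# A MÜNTZ-TYPE CRITERION FOR THE RESOLVENT PARAMETERS OF SPLITTING METHODS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine which sequences of resolvent parameters $r_k$ can be used to find a zero of $A+B$ in an infinite-dimensional Hilbert space. Here $A$ is inverse strongly monotone, and the maximal monotone operator $B$ is accessible only through one evaluation of $(I+r_kB)^{-1}$ for each $k$. For the class of nonlinear $\theta$-sectorial operators $B$, $0\le\theta\le\pi/2$, a deterministic method converging on every solvable problem exists if and only if
$$\sum_k\min\{r_k,1/r_k\}^{\beta}=\infty,\qquad \beta=\frac{\pi}{2(\pi-\theta)}.$$
The exponent is $1$ for all maximal monotone operators, $n/(2n-2)$ for $n$-cyclically monotone ones and $1/2$ for subdifferentials. If the series diverges, an inexact Halpern forward-backward method converges strongly, with no regularity assumption on $\{r_k\}$. If it converges, every deterministic method has the same infinite run on two affine problems with different solutions. Choosing the parameters adaptively does not remove this obstruction.

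**Key words:** Monotone inclusion · forward-backward splitting · resolvent parameter · sectorial operator · Blaschke condition.
**2010 AMS Mathematics Classification:** 47H05, 47J25, 65K15, 30H10.

## 1. Introduction

Let $H$ be a real Hilbert space. We consider the inclusion
$$0\in Ap+Bp, \tag{1.1}$$
where $B$ is maximal monotone, $A:H\to H$ is $\alpha$-inverse strongly monotone and the solution set $\Gamma$ is nonempty. Write $J_r=J^B_r=(I+rB)^{-1}$ and $T_r=J_r(I-rA)$.

Convergence theorems for (1.1) restrict the resolvent parameters. For $A=0$, Brézis and Lions [8] proved weak convergence of the proximal point algorithm when $\sum r_k^2=\infty$, or when $\sum r_k=\infty$ and $B$ is a subdifferential. Passty's ergodic theorem [18] also requires $\sum r_k=\infty$. Takahashi, Wong and Yao [19] obtained strong convergence of
$$x^{k+1}=t_ku+(1-t_k)T_{r_k}x^k \tag{1.2}$$
under conditions that include $\inf r_k>0$. Buong and Hoai [9] admitted summable parameters by replacing $T_{r_k}$ with $T_{r_1}\cdots T_{r_k}$, assuming

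**(d)** $\inf\{\|b\|:b\in By\}$ is bounded on bounded subsets of the domain of $B$.

Anh and Hoai [3] dispensed with both summability and (d) by using $T_{r_k}T_c$, with $c$ fixed and $0<c,r_k<\alpha$.

The last two methods evaluate one fixed resolvent, $J_{r_1}$ or $J_c$, in every iteration. They therefore leave open the question behind them: *if every evaluation is listed, which sequences of resolvent parameters can be used at all?* We answer this question for all deterministic methods.

A **method** may use complete knowledge of $A$, but learns about $B$ only through calls. At the $k$th call it chooses $r_k>0$ and $x_k\in H$, receives $J_{r_k}x_k$, and outputs an approximate solution. Its choices are arbitrary functions of $A$, of a given point $u$ and of the earlier answers. The sequence $\{r_k\}$ may be prescribed or chosen adaptively.

The answer depends on how far $B$ is from being a subdifferential. We measure this by an angle $\theta\in[0,\pi/2]$ (Definition 2.1). The angle $\pi/2$ gives all maximal monotone operators, and the angle $0$ gives the subdifferentials. Put
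$$\beta=\frac{\pi}{2(\pi-\theta)}\in[\tfrac12,1],\qquad \mu(r)=\min\{r,1/r\}.$$
Our condition is

**(m)** $\sum_{k=1}^\infty\mu(r_k)^\beta=\infty$.

Theorem 3.2 shows that (m) suffices for strong convergence on the $\theta$-sectorial class. In infinite dimension it is also necessary, even for weak convergence on affine problems. Theorem 3.1 bounds the best error after finitely many calls in terms of the same series. Theorem 3.3 shows that under (d) every bounded sequence can be used. Thus summable parameters are usable with (d), and not in general without it.

Condition (m) is the condition of the full Müntz theorem [7] for the exponents $r_k^{-\beta}$. The closest results in optimization concern the endpoint angles.

- Güler's accelerated method [11] minimizes a convex function when $\sum\sqrt{r_k}=\infty$. We use it for $\theta=0$, in the form given in [15].
- Jang, Das Gupta and Ryu [12] found the exact $N$-step complexity of convex minimization with given proximal parameters. Park and Ryu [17] did so for monotone inclusions with a constant parameter.

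The hard problems in these lower bounds depend on $N$, so they do not exclude convergence on each fixed problem. Between the endpoints, Azizian et al. [5] relate the shape of the spectrum to rates for linear problems and local rates for nonlinear ones. Lee, Ryu and Yun [13] obtain global acceleration from a decomposition that separates a gradient part. We use no such decomposition. Our contributions are the necessity of (m) for every angle, and its sufficiency for arbitrary sequences at the intermediate angles.

The proofs borrow several ideas. We certify a method by a quadratic inequality, as in [14]. The inequality comes from the boundary value problem of a Hall plate [20]. We estimate its coefficients by the length-area method [1] and a variant of the Marcinkiewicz–Carleson lemma [22]. The necessity proof combines a resisting oracle [16] with non-uniqueness of operator extensions, as in indeterminate moment problems [2].

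Section 2 contains the auxiliary results, Section 3 the main theorems, and Section 4 examples.

## 2. Preliminaries

We use standard facts on monotone operators from [6] and on Hardy spaces from [10]. In particular, $T_\alpha$ is nonexpansive and its fixed point set is $\Gamma$. The Yosida approximation $B_\varepsilon=(I-J_\varepsilon)/\varepsilon$ is Lipschitz, with graph $\{(y+\varepsilon g,g):g\in By\}$. Unless stated otherwise, $C$ denotes positive constants depending only on $\theta$.

**Lemma 2.1** *Let $t_n=1/(n+1)$, $x^1=u$ and*
$$x^{n+1}=t_nu+(1-t_n)(T_\alpha x^n+e^n). \tag{2.1}$$
*If $\|e^n\|\le\delta_n(1+\|x^n\|)$ and $\sum\delta_n<\infty$, then $x^n\to P_\Gamma u$ strongly.*

*Proof.* For $e^n=0$ this is Wittmann's theorem [21]. In general, fix $p\in\Gamma$. The numbers $a_n=1+\|p\|+\max\{\|u-p\|,\|x^n-p\|\}$ satisfy $a_{n+1}\le(1+\delta_n)a_n$. Hence $\sum\|e^n\|<\infty$. The distance $b_n$ from $x^n$ to the exact iterate satisfies $b_{n+1}\le(1-t_n)b_n+\|e^n\|$, so $b_n\to0$. □

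**Definition 2.1** A maximal monotone operator $B$ is *$\theta$-sectorial* if every locally Lipschitz map $(Y,G)$ from an open subset of $\mathbb R^2$ into the graph of $B$ satisfies, almost everywhere,
$$\cos\theta\,\big|\langle\partial_1G,\partial_2Y\rangle-\langle\partial_2G,\partial_1Y\rangle\big|\le\sin\theta\,\big(\langle\partial_1G,\partial_1Y\rangle+\langle\partial_2G,\partial_2Y\rangle\big). \tag{2.2}$$

When the graph is a linear subspace, this means that
$$\cos\theta\,|\langle g,y'\rangle-\langle g',y\rangle|\le\sin\theta\,(\langle g,y\rangle+\langle g',y'\rangle)\quad\text{for } g\in By,\ g'\in By'. \tag{2.3}$$
This is the usual requirement that the complexified numerical range lie in the sector $|\arg z|\le\theta$. By the chain rule, a Fréchet differentiable maximal monotone map is $\theta$-sectorial if all its derivatives satisfy (2.3).

**Lemma 2.2** *Let $B$ be maximal monotone.*

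(i) *$B$ is $\pi/2$-sectorial. If $B$ is $\theta$-sectorial, so are $cB$ for $c>0$, $B^{-1}$ and $B_\varepsilon$.*

(ii) *If $B$ is $n$-cyclically monotone, it is $\pi/n$-sectorial. The converse holds when the graph is linear* (cf. Asplund [4]).

(iii) *$B$ is $0$-sectorial if and only if it is the subdifferential of a proper lower semicontinuous convex function.*

*Proof.* (i) Monotonicity gives $\langle\partial_iG,\partial_iY\rangle\ge0$. Exchanging $Y$ and $G$ preserves (2.2). Replacing $Y$ by $Y+\varepsilon G$ preserves its left side and does not decrease its right side.

(ii) Let $n\ge3$. At a point of differentiability put $b_{ij}=\langle\partial_iG,\partial_jY\rangle$. Apply cyclic monotonicity to the vertices of a small regular $n$-gon centred there, in both orientations. Dividing by the squared radius and passing to the limit gives
$$(1-\cos\tau)(b_{11}+b_{22})\pm\sin\tau\,(b_{12}-b_{21})\ge0,\qquad\tau=2\pi/n.$$
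This is (2.2) with $\theta=\pi/n$.

For a linear graph, expand a cycle of length $n$ in its real discrete Fourier series. The modes decouple. A mode $1\le j<n/2$ contributes a positive multiple of the same expression with $\tau=2\pi j/n$, which is nonnegative by (2.3). The constant mode contributes zero, and the mode $n/2$, if present, is nonnegative by monotonicity.

(iii) For a subdifferential let $n\to\infty$ in (ii). Conversely, if $B$ is $0$-sectorial, Green's formula shows that $B_\varepsilon$ has zero circulation around every triangle. So $B_\varepsilon$ is a monotone gradient and is cyclically monotone. Letting $\varepsilon\to0$ shows that $B$ is cyclically monotone, and Rockafellar's theorem applies. □

We next construct the coefficients of our method. Until the end of the proof of Proposition 2.1, assume $\theta>0$, so that $2\beta>1$.

Choose nodes $s_1<\dots<s_N=-1$. Define the *cells* $I_1=(-\infty,s_1]$ and $I_k=(s_{k-1},s_k]$, and put $\ell_k=|I_k|$ and $d_k=|s_k|$. Let
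$$\Omega=(s_1-1,0)\times(0,1)\subset\mathbb C.$$
The *contacts* are the following closed segments of $\partial\Omega$:

- $E_0$, the right side of $\Omega$;
- $E_1=[s_1-1,s_1]$;
- $E_k$, the right half of $I_k$, for $2\le k\le N$.

The rest of $\partial\Omega$ consists of open arcs, the *gaps*. In counterclockwise order the boundary is $O_1,E_1,\dots,O_N,E_N,O_{N+1},E_0$.

Let $V$ consist of the functions in the Sobolev space $W^{1,2}(\Omega)$ that are constant on each contact. Let $V_k$ consist of those vanishing on $E_0,\dots,E_k$. Define
$$\mathcal E(h,\zeta)=\int_\Omega\sin\theta\,\nabla h\cdot\nabla\zeta+\cos\theta\,(\partial_2h\,\partial_1\zeta-\partial_1h\,\partial_2\zeta).$$
For $H$-valued functions, products are replaced by inner products. We have $\mathcal E(h,h)=\sin\theta\,\|\nabla h\|_2^2$ and $|\mathcal E(h,\zeta)|\le\|\nabla h\|_2\|\nabla\zeta\|_2$. The Lax–Milgram theorem gives unique functions, harmonic in $\Omega$, such that:

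- $h_k\in V$ equals $1$ on $E_0$ and $0$ on $E_1,\dots,E_k$, and $\mathcal E(h_k,V_k)=0$;
- $\phi_k,\psi_k\in V_{k-1}$ equal $1$ on $E_k$, and $\mathcal E(\phi_k,V_k)=\mathcal E(V_k,\psi_k)=0$.

In particular $h_0=1$. Put
$$q_k=h_{k-1}(E_k),\qquad D_k=\mathcal E(\phi_k,\phi_k),\qquad w_k=q_kD_k.$$
Since the spaces $V_k$ decrease, the definitions give
$$\mathcal E(\phi_j,\psi_k)=\delta_{jk}D_k,\qquad h_{k-1}-h_k=q_k\phi_k,\qquad\sum_kq_k\phi_k=1-h_N. \tag{2.4}$$

**Lemma 2.3** *Let $B$ be $\theta$-sectorial. Let $Y=y_0+\sum_k\phi_k\xi_k$ with $y_0,\xi_k\in H$, and let $G$ be a finite sum of functions in $V$ multiplied by vectors of $H$. If $G(E_k)\in B(Y(E_k))$ for $0\le k\le N$, then $\mathcal E(Y,G)\ge0$.*

*Proof.* The matrix $(\phi_j(E_k))$ is triangular with unit diagonal. So there is a function $Y^\varepsilon$ of the same form as $Y$ with contact values $Y(E_k)+\varepsilon G(E_k)$.

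The function $G^\varepsilon=B_\varepsilon\circ Y^\varepsilon$ is locally Lipschitz, belongs to $W^{1,2}$, and has the same contact values as $G$. Since $\mathcal E(\phi_k,V_N)=0$, we get $\mathcal E(Y^\varepsilon,G)=\mathcal E(Y^\varepsilon,G^\varepsilon)$. The last integrand is nonnegative by (2.2) for $B_\varepsilon$. Let $\varepsilon\to0$. □

For $j\ge2$ and $s\notin I_j$ put
$$\gamma_j(s)=\log\frac{\operatorname{dist}(s,I_j)+\ell_j}{\operatorname{dist}(s,I_j)+\ell_j/2}\le\log2.$$
Let $X(s)=\frac12\sum_j\gamma_j(s)^2$, where the sum is over the cells with $s\notin I_j\subset[s-1,s+1]$. Finally, put
$$m_k=\int_{I_k}e^{X(s)}|s|^{-2\beta}\,ds.$$

**Lemma 2.4** *For every choice of nodes and every $k$, we have $(D_kq_k^2)^\beta\le Cm_k$.*

*Proof.* **Step 1: a conformal picture.** Fix $k\ge1$ and write $h=h_k=\operatorname{Im}f$ with $f$ holomorphic. Put $\chi=\operatorname{Im}(e^{-i\theta}f)$. For Lipschitz $\zeta$, the Cauchy–Riemann equations give
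$$\mathcal E(h,\zeta)=\int_\Omega(\partial_1\zeta\,\partial_2\chi-\partial_2\zeta\,\partial_1\chi)=-\oint_{\partial\Omega}\chi\,d\zeta.$$
Testing with $\zeta\in V_N$ shows that $\chi$ is constant on each gap. For any $\zeta\in V$, the number $\mathcal E(h,\zeta)$ is therefore the sum, over the contacts, of the value of $\zeta$ times the increment of $\chi$ across that contact.

Testing with $V_k$ shows that the increments across $E_{k+1},\dots,E_N$ vanish. We normalize $f$ so that $\chi=0$ on $O_{k+1},\dots,O_{N+1}$. Taking $\zeta=h$, and then $\zeta=\phi_k$ with (2.4), gives
$$\chi(O_1)=\Lambda_k:=\mathcal E(h,h)>0,\qquad\chi(O_k)=w_k.$$

The function $f$ is continuous on $\overline\Omega$. Indeed, each straight piece of a contact or gap is mapped into a line, so Schwarz reflection applies there. Near each of the finitely many remaining points, straighten the boundary conformally. Reflection then gives $f=\omega_0+z^\nu F(z)$, with $0\le\nu<1$ and $F$ holomorphic in a punctured disc. Finite Dirichlet integral makes the singularity of $F$ removable.

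The images of $O_2,\dots,O_k$ and $E_{k+1},\dots,E_N$ are closed paths, each contained in a line. After they are deleted, $f(\partial\Omega)$ runs successively along the four lines
$$h=0,\qquad\chi=0,\qquad h=1,\qquad\chi=\Lambda_k.$$
Off finitely many lines, its winding number is thus that of the parallelogram bounded by these four. By the argument principle and the open mapping theorem, $f$ maps $\Omega$ injectively into this parallelogram. The parallelogram lies in the sector $\theta\le\arg\omega\le\pi$.

In particular $0\le h_k\le1$ for every $k$, so $0\le q_k\le1$. On $E_1,\dots,E_k$ we have $\partial_1\operatorname{Re}f=\partial_2h\ge0$, so $\chi$ is nonincreasing along these contacts. Consequently
$$0\le w_k\le\Lambda_k,\qquad f(E_j)\subset[-\Lambda_k/\sin\theta,\,-w_k/\sin\theta]\quad(1\le j<k). \tag{2.5}$$

**Step 2: two energy bounds.** We claim that
$$\Lambda_k\le C/d_k,\qquad\text{and}\qquad 1/D_k\le C(1+\ell_k)\ \text{ for }k\ge2. \tag{2.6}$$

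For the first bound, let $\zeta$ depend only on $\operatorname{Re}z$. Let it increase from $0$ to $1$ with constant slope above $O_{k+1},\dots,O_{N+1}$, and be locally constant elsewhere. These gaps have total length at least $d_k/2$. Since $h-\zeta\in V_k$,
$$\Lambda_k=\mathcal E(h,\zeta)\le(\Lambda_k/\sin\theta)^{1/2}(2/d_k)^{1/2}.$$

For the second, put $\rho=\min\{\ell_k,1\}$ and consider the squares above $[s_{k-1}-\rho,s_{k-1}]$ and $[s_k-\rho,s_k]$. The function $\phi_k$ equals $0$ on at least half the base of the first, and $1$ on at least half the base of the second. By the trace and Poincaré inequalities, its averages over the squares are within $C\|\nabla\phi_k\|_2$ of $0$ and $1$. Integration along horizontal lines bounds the difference of these averages by $(1+\ell_k/\rho)^{1/2}\|\nabla\phi_k\|_2$. This proves (2.6).

**Step 3: a length-area estimate.** We show that, if $\ell_k<1$, then
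$$(w_k/\Lambda_k)^{2\beta}\le C\ell_ke^{X(s)}\quad\text{for every }s\in I_k. \tag{2.7}$$
We may assume $w_k>0$. On the sector of Step 1 define the Lipschitz function
$$\Psi(\omega)=\frac{\arg\omega-\theta}{\pi-\theta}\,\min\Big\{1,\ \frac{|\omega|\sin\theta}{w_k},\ \frac{\Lambda_k}{|\omega|\sin\theta}\Big\}.$$
The function $U=\Psi\circ f$ takes values in $[0,1]$. It equals $1$ on $E_1,\dots,E_{k-1}$ by (2.5), and $0$ on $O_{k+1},\dots,O_{N+1}$. Injectivity of $f$ and conformal invariance of the Dirichlet integral give
$$\pi\int_\Omega|\nabla U|^2\le2\beta\log(\Lambda_k/w_k)+C. \tag{2.8}$$

Put $L=\log(1/\ell_k)$. The coordinates $z=s+e^{\sigma+i\tau}$ identify a half-annulus in $\Omega$ with the rectangle $\mathcal R=(-L,0)\times(0,\pi)$. We have $U=1$ on the side $\tau=\pi$ and $U=0$ on the side $\tau=0$, except on the halves of cells $I_j$, $j\ge2$, that are farther from $s$. In the coordinate $\sigma$, such a far half has length $\gamma_j(s)$, and the near half is at least as long.

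Let $P_j$ be the image of the midpoint of $I_j$. The half-discs with centres $P_j$ and radii $\gamma_j(s)$ have disjoint interiors, because $\log2<\pi/2$. Summing only over the half-discs contained in $\overline{\mathcal R}$, define
$$\zeta(\sigma,\tau)=\sigma+\sum_j\big(\gamma_j(s)-|(\sigma,\tau)-P_j|\big)_+.$$
Then $\zeta$ is constant on each vertical side of $\mathcal R$ and on the far half of each cell included in the sum. At most four other far halves meet the horizontal sides of $\mathcal R$. Hence
$$\int_{\mathcal R}(U_\tau\zeta_\sigma-U_\sigma\zeta_\tau)=\int_{-L}^0\big[U\zeta_\sigma\big]_{\tau=0}^{\tau=\pi}\,d\sigma\ge L-4\log2.$$
The $\sigma$-derivative of each term of the sum has integral zero, so
$$\int_{\mathcal R}|\nabla\zeta|^2=\pi L+\frac\pi2\sum_j\gamma_j(s)^2\le\pi L+\pi X(s).$$
Using $2|\nabla U||\nabla\zeta|\le\pi|\nabla U|^2+|\nabla\zeta|^2/\pi$, we obtain
$$\pi\int_\Omega|\nabla U|^2\ge L-X(s)-8\log2.$$
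Together with (2.8), this is (2.7).

**Step 4: conclusion.** Note that $D_kq_k^2=q_kw_k=w_k^2/D_k$. We use (2.5) and (2.6) in three cases.

- If $\ell_k\ge d_k$, which includes $k=1$, then $(D_kq_k^2)^\beta\le Cd_k^{-\beta}\le Cd_k^{1-2\beta}\le Cm_k$.
- If $1\le\ell_k<d_k$, then $(D_kq_k^2)^\beta\le C(\ell_kd_k^{-2})^\beta\le C\ell_kd_k^{-2\beta}\le Cm_k$.
- If $\ell_k<1$, then (2.7) gives $(D_kq_k^2)^\beta\le Cd_k^{-2\beta}\ell_ke^{X(s)}$. Average over $s\in I_k$. □

For irregular nodes, $X$ has no bound independent of $N$. The next result overcomes this by fitting the nodes to the parameters.

**Proposition 2.1** *Given $r_1,\dots,r_N>0$, put $S=(\sum_kr_k^\beta)^{1/\beta}$. The nodes can be chosen so that $D_kq_k^2\le Cr_k/S$ for all $k$.*

*Proof.* We first show that, for all nodes,
$$\sum_km_k\le C. \tag{2.9}$$
Fix an interval $W$ of length $3$ and consider only the cells contained in $W$. Let $\Phi_-(s)=\exp\sum_j\gamma_j(s)^2$, with the sum over those cells lying to the left of $s$. Define $\Phi_+$ in the same way with the cells to the right.

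Put $F_j(s)=\exp\sum_{i<j}\gamma_i(s)^2$. Then
$$\Phi_-(s)=1+\sum_{j:\,s_j<s}F_j(s)\big(e^{\gamma_j(s)^2}-1\big).$$
The function $F_j$ is nonincreasing on $(s_{j-1},\infty)$ and equals $\Phi_-$ on $I_j$. So $F_j(s)\le\ell_j^{-1}\int_{I_j}\Phi_-$ for $s>s_j$. Since $\gamma_j^2<1/2$,
$$\int_{s_j}^\infty(e^{\gamma_j^2}-1)\,ds\le\frac32\int_0^\infty\Big(\frac{\ell_j}{2t+\ell_j}\Big)^2dt=\frac34\ell_j.$$
Thus $\int_W\Phi_-\le3+\frac34\int_W\Phi_-$, that is, $\int_W\Phi_-\le12$. The same holds for $\Phi_+$.

On the middle third of $W$ we have $e^X\le(\Phi_-+\Phi_+)/2$. Hence the integral of $e^X$ over any unit interval is at most $12$. As $2\beta>1$, (2.9) follows.

Now parametrize the nodes by
$$u_k=(2\beta-1)\int_{I_k}|s|^{-2\beta}\,ds.$$
The vector $(u_k)$ ranges over the open probability simplex. By dominated convergence, $m_k$ is continuous there. Moreover, $u_k\le(2\beta-1)m_k\le e^Nu_k$.

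Let $\pi_k=(r_k/S)^\beta$. The map
$$(u_k)\longmapsto\Big(\frac{\pi_ku_k/m_k}{\sum_j\pi_ju_j/m_j}\Big)$$
sends the compact convex part of the simplex defined by $u_k\ge e^{-N}\pi_k$ into itself. By Brouwer's theorem it has a fixed point. At this point $m_k/\pi_k$ is independent of $k$, so $m_k=\pi_k\sum_jm_j\le C\pi_k$. Apply Lemma 2.4. □

The last auxiliary result gives both lower bounds. Here $\theta=0$ is allowed again.

**Proposition 2.2** *There is $\delta>0$, depending only on $\theta$, with the following property. Let $\dim H=\infty$ and $\|v\|=1$. There is a rule that answers successive calls $(r_k,x_k)$ by points $y_k$, using only the calls made so far, such that every finite or infinite run admits two $\theta$-sectorial operators $B',B''$ with linear graphs and*
$$J^{B'}_{r_k}x_k=J^{B''}_{r_k}x_k=y_k\quad\text{for all }k,$$
$$\|J_1^{B'}v-J_1^{B''}v\|\ge\delta\,\Pi,\qquad\Pi:=\prod_k\frac{|1-r_k^\beta|}{1+r_k^\beta}.$$

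*Proof.* We may assume that $H$ is separable, by using the zero operator on the orthogonal complement of a separable infinite-dimensional subspace containing $v$.

**Step 1: a model and its compressions.** Regard $\mathcal H=L^2(i\mathbb R)\oplus L^2(i\mathbb R)$ as a real Hilbert space. Let $M$ be multiplication by $-s^{1/\beta}$, with the principal branch. This function has argument $\mp\theta$ on the two half-axes. Hence $M$ is maximal monotone and satisfies (2.3).

Let $\mathcal L\subset\mathcal H$ be a closed subspace with orthogonal projection $P$. Let $Z$ be bounded, symmetric, positive semidefinite and zero on $\mathcal L$. Put
$$Q_Z=P(I+M+Z)^{-1}|_{\mathcal L}.$$
For $x,x'\in\mathcal L$, let $y,y'$ be their images under $(I+M+Z)^{-1}$. Then
$$\langle x-Q_Zx,Q_Zx'\rangle=\langle(M+Z+I-P)y,y'\rangle.$$
The operator $Z+I-P$ is symmetric and positive semidefinite. By (2.3) and Minty's theorem, $Q_Z^{-1}-I$ is therefore a $\theta$-sectorial operator in $\mathcal L$ with linear graph. We call it a *compression* of $M$. Every compression contains all pairs $(y,My)\in\mathcal L\times\mathcal L$.

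**Step 2: two different compressions.** Let $H^2$ be the Hardy space of the right half-plane. Put $\mathcal K=H^2\oplus K'$, where $K'=\{0\}$ if $\theta<\pi/2$ and $K'=(H^2)^\perp$ if $\theta=\pi/2$. In both cases $K'$ is invariant under every resolvent of $M$. In this step take $\mathcal L=\mathcal K$, and identify $H^2$ with the first summand.

Fix $f\in H^2$ with $f(1)\ne0$. Because $1-s^{1/\beta}$ vanishes at $s=1$,
$$n_1:=(I-P)(I+M)^{-1}f\ne0.$$
There is also $f'\in\mathcal K$ with
$$n_2:=(I-P)(I+M^*)^{-1}f'\ne0.$$
For $\theta=\pi/2$ this holds because $K'$ is not invariant under multiplication by $(1+s)^{-1}$.

For $\theta<\pi/2$ take $f'=f$, and suppose that $F=(I+M^*)^{-1}f$ lies in $H^2$. Then $F\,(1-e^{\pm2i\theta}s^{1/\beta})=f$ on the upper and lower half-axis, respectively. By boundary uniqueness, both identities hold throughout the half-plane. This forces $\theta=0$, and then $f(1)=0$, a contradiction.

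Choose $n\perp\mathcal K$ orthogonal to neither $n_1$ nor $n_2$, and let $Z_t=t\langle\cdot,n\rangle n$ for $t\ge0$. The derivative of $\langle Q_{Z_t}f,f'\rangle$ at $t=0$ is $-\langle n_1,n\rangle\langle n_2,n\rangle\ne0$. We can thus fix $Z$ and a unit vector $b\in H^2$ such that
$$\delta:=\|(Q_Z-Q_0)b\|>0.$$

If $g\in H^2$ and $g(1)=0$, then $y=g/(1-s^{1/\beta})$ and $My=g-y$ both lie in $H^2$. So $Q_Zg=Q_0g$. It follows that, for every bounded holomorphic function $\Theta$ with $\Theta(1)\ge0$,
$$\|(Q_Z-Q_0)(\Theta b)\|=\delta\,\Theta(1). \tag{2.10}$$

**Step 3: the rule.** Put
$$\Theta_k(s)=\prod_{j\le k}\pm\frac{1-r_j^\beta s}{1+r_j^\beta s},\qquad\mathcal K_k=\Theta_k^{-1}H^2\oplus K',$$
where each sign makes its factor nonnegative at $s=1$. The spaces $\mathcal K_k$ increase. The only zero of $1-r_ks^{1/\beta}$ in the closed right half-plane is the simple zero $r_k^{-\beta}$. Therefore
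$$(I+r_kM)^{-1}\mathcal K_{k-1}\subset\mathcal K_k.$$

We construct a linear isometry $\mathcal U$ on increasing finite-dimensional subspaces of $H$, starting from $\mathcal Uv=b$. At the $k$th call we proceed as follows.

1. Extend $\mathcal U$, with values in $\mathcal K_{k-1}$, to $x_k$ and to the $k$th vector of a fixed orthonormal basis of $H$.
2. Extend it further, with values in $\mathcal K_k$, so that its range contains $(I+r_kM)^{-1}\mathcal Ux_k$ and the first $k$ terms of a fixed dense sequence in each of $\mathcal K_0,\dots,\mathcal K_k$.
3. Answer $y_k=\mathcal U^{-1}(I+r_kM)^{-1}\mathcal Ux_k$.

The extensions exist because $H$ and all $\mathcal K_j$ are infinite-dimensional. If the calls stop, continue the extensions without calls. In the limit, $\mathcal U$ maps $H$ isometrically onto $\mathcal K_\infty=\overline{\bigcup_k\mathcal K_k}$. By Step 1, every compression of $M$ to $\mathcal K_\infty$, transported to $H$, reproduces all the answers. If $\Pi=0$, use one such operator for both $B'$ and $B''$.

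If $\Pi>0$, then $\Theta_k$ converges to a Blaschke product $\Theta$ with $\Theta(1)=\Pi$. The inner functions $\Theta/\Theta_k$ have values at $1$ tending to $1$. Hence they tend to $1$ in $L^2$ of harmonic measure, and $(\Theta/\Theta_k)g\to g$ for every $g\in H^2$. This shows that
$$\mathcal K_\infty=\Theta^{-1}H^2\oplus K'.$$
Multiplication of the first component by $\Theta$ is an isometry commuting with $M$. It carries $\mathcal K_\infty$ onto $\mathcal K$ and $b$ to $\Theta b$. Transport the two compressions of Step 2 back to $H$ and apply (2.10). □

## 3. Main Results

We begin with the problem of recovering one resolvent from others.

**Theorem 3.1** *Let $0\le\theta\le\pi/2$. There are $\kappa,\delta>0$, depending only on $\theta$, such that the following holds for all $r_1,\dots,r_N>0$, with $\Sigma=\sum_k\mu(r_k)^\beta$.*

(i) *There is a scheme that, given $x,v\in H$, calls $J_{r_1},\dots,J_{r_N}$ once each, in this order, and returns a point $\hat p$ satisfying*
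$$\|\hat p-J_1v\|\le2e^{-\kappa\Sigma}\|x-J_1v\|$$
*for every $\theta$-sectorial $B$.*

(ii) *Let $\dim H=\infty$, $\|v\|=1$ and $x=0$. For every deterministic scheme using these calls, there is a $\theta$-sectorial $B$ with linear graph, hence with $\|x-J_1v\|\le1$, such that*
$$\|\hat p-J_1v\|\ge\frac\delta2\prod_k\frac{1-\mu(r_k)^\beta}{1+\mu(r_k)^\beta}.$$
*If no $r_k$ lies in $(1/2,2)$, the right side is at least $\frac\delta2e^{-3\Sigma}$.*

*Proof.* Part (ii) follows from Proposition 2.2, since the scheme returns the same point for $B'$ and $B''$. For its last assertion, use $\log\frac{1+t}{1-t}\le3t$ on $[0,2^{-1/2}]$.

We prove (i). If some $r_k=1$, one call gives $J_1v$ exactly. Otherwise, put $p=J_1v$ and $\tilde B=B+I-v$, so that $0\in\tilde Bp$.

Suppose first that all $r_k<1$, and let $r_k'=r_k/(1-r_k)\ge r_k$. One call evaluates
$$J^{\tilde B}_{r_k'}y=J^B_{r_k}\big((1-r_k)y+r_kv\big).$$
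With $S=(\sum r_k^\beta)^{1/\beta}$, we shall construct a point $\bar y$ such that
$$\|\bar y-p\|^2\le\frac CS\,\|x-p\|^2. \tag{3.1}$$

*The case $\theta>0$.* Take the nodes of Proposition 2.1, and put $\lambda=S/C$ with the constant of that proposition. Then $\lambda w_k^2\le D_kr_k'$. Starting from $z_0=x$, define for $k=1,\dots,N$
$$\begin{aligned}
\hat y_k&=x+\sum_{j<k}\phi_j(E_k)\xi_j,&\hat g_k&=\sum_{j<k}\psi_j(E_k)\eta_j,\\
\tilde y_k&=\hat y_k+q_k(z_{k-1}-x),&y_k&=J^{\tilde B}_{r_k'}(\tilde y_k+r_k'\hat g_k),\\
\eta_k&=(\tilde y_k-y_k)/r_k',&\xi_k&=y_k-\hat y_k,\\
z_k&=z_{k-1}-\lambda w_k\eta_k.
\end{aligned}\tag{3.2}$$
Then $\hat g_k+\eta_k\in\tilde By_k$. For the analysis, consider
$$Y=p+\sum_k\phi_k\big(\xi_k+q_k(x-p)\big),\qquad G=\sum_k\psi_k\eta_k.$$
By (2.4), the pair $(Y,G)$ equals $(y_k,\hat g_k+\eta_k)$ on $E_k$ for $k\ge1$, and $(p,0)$ on $E_0$. Lemma 2.3, applied to $B$ and the pair $(Y,G-Y+v)$, yields
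$$\mathcal E(Y,G)\ge\mathcal E(Y,Y)=\sin\theta\int_\Omega|\nabla Y|^2.$$

On the other hand, (3.2) gives $\xi_k+q_k(x-p)=q_k(z_{k-1}-p)-r_k'\eta_k$. Using (2.4) again,
$$\begin{aligned}
2\lambda\,\mathcal E(Y,G)&=\sum_k\Big(2\lambda w_k\langle\eta_k,z_{k-1}-p\rangle-2\lambda D_kr_k'\|\eta_k\|^2\Big)\\
&\le\sum_k\big(\|z_{k-1}-p\|^2-\|z_k-p\|^2\big)\le\|x-p\|^2.
\end{aligned}$$

The contacts cover at least half of $[-2,-1]$. Let $\bar y$ be the average of $Y$ over the covered part. It is a convex combination of the $y_k$ with known coefficients. Since $Y=p$ on $E_0$, the trace and Poincaré inequalities on $(-2,0)\times(0,1)$ give $\|\bar y-p\|^2\le C\int_\Omega|\nabla Y|^2$. This proves (3.1).

*The case $\theta=0$.* By Lemma 2.2, $\tilde B=\partial F$ with $F$ strongly convex of modulus $1$. We use Güler's method. Put $b_0=0$ and $y_0=z_0=x$. Define $a_k>0$ by $b_k=b_{k-1}+a_k$ and $a_k^2=r_k'b_k$, and set
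$$\tilde y_k=\frac{b_{k-1}y_{k-1}+a_kz_{k-1}}{b_k},\quad y_k=J^{\tilde B}_{r_k'}\tilde y_k,\quad\eta_k=\frac{\tilde y_k-y_k}{r_k'},\quad z_k=z_{k-1}-a_k\eta_k.$$
Let $\Delta_0=0$ and $\Delta_k=b_k(F(y_k)-F(p))$. The subgradient inequalities at $y_k$ give
$$\Delta_k-\Delta_{k-1}\le a_k\langle\eta_k,z_{k-1}-p\rangle-a_k^2\|\eta_k\|^2\le\tfrac12\|z_{k-1}-p\|^2-\tfrac12\|z_k-p\|^2.$$
Also $\sqrt{b_k}-\sqrt{b_{k-1}}\ge\sqrt{r_k}/2$, so $b_N\ge S/4$. Strong convexity gives (3.1) with $\bar y=y_N$.

*General parameters.* By (3.1), there is a constant $K$ such that any block of parameters below $1$ with $\sum r_k^\beta\ge K$ halves the distance to $p$.

Parameters above $1$ are handled by inversion. The operator $B^{-1}$ is $\theta$-sectorial, and
$$J^{B^{-1}}_{1/r}y=y-r^{-1}J_r^B(ry),\qquad J_1^{B^{-1}}v=v-p.$$
Apply the construction to $B^{-1}$ with initial point $v-x$, and subtract its output from $v$. Thus a block of parameters above $1$ with $\sum r_k^{-\beta}\ge K$ also halves the distance to $p$.

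One of the two kinds of parameters contributes at least $\Sigma/2$. Divide the parameters of that kind into consecutive blocks whose sums lie in $[K,K+1)$, with a possible remainder. There are at least $\Sigma/(2K+2)-1$ complete blocks. Apply them successively and ignore the other calls. This proves (i) with $\kappa=(\log2)/(2K+2)$. □

**Remarks 1**

1.1. In part (i), every query and the output are linear combinations of $x$, $v$ and earlier answers. The coefficients depend only on $\theta$ and the parameters, and not on $B$ or $H$.

1.2. For $\theta>0$, the coefficients are defined through Brouwer's theorem and linear boundary value problems. We make no claim about the cost of computing them, or about uniformity of the constants as $\theta\downarrow0$.

We now turn to (1.1). Fix $\alpha>0$ and $u\in H$. Let $\mathcal P_\theta$ be the class of solvable problems (1.1) in which $A$ is $\alpha$-inverse strongly monotone and $B$ is $\theta$-sectorial. No sector condition is imposed on $A$.

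**Theorem 3.2** *Let $0\le\theta\le\pi/2$.*

(i) *If a prescribed sequence $\{r_k\}$ satisfies* (m)*, there is a method with these parameters whose outputs converge strongly to $P_\Gamma u$ on every problem in $\mathcal P_\theta$. It evaluates $A$ at most once per call.*

(ii) *Let $\dim H=\infty$. Suppose that the outputs of a method, with prescribed or adaptive parameters, converge weakly to a solution on every problem in $\mathcal P_\theta$ with $A$ affine and $B$ having a linear graph. Then its parameters satisfy* (m) *on at least one of these problems.*

*In particular, in infinite dimension a prescribed sequence can be used to solve all problems in $\mathcal P_\theta$ if and only if it satisfies* (m).

*Proof.* (i) Condition (m) is unchanged when $r_k$ is replaced by $r_k/\alpha$. Divide the sequence into consecutive finite blocks such that the $n$th block satisfies
$$2\exp\Big(-\kappa\sum\mu(r_k/\alpha)^\beta\Big)\le n^{-2}.$$
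On this block apply Theorem 3.1(i) to $\alpha B$, with $x=x^n$ and $v=x^n-\alpha Ax^n$. The result is $T_\alpha x^n+e^n$, where for any fixed $p\in\Gamma$
$$\|e^n\|\le n^{-2}\|x^n-T_\alpha x^n\|\le2n^{-2}\|x^n-p\|.$$
Define $x^{n+1}$ by (2.1), and after each call output the latest $x^n$. Lemma 2.1 gives the assertion.

(ii) Write $H=\bigoplus_{i\ge1}H_i$ with each $H_i$ infinite-dimensional, and let $P_i$ be the projections. Choose $v_i\in H_i$ with $\|v_i\|=2^{-i}$, and distinct numbers $c_i\in[\alpha,2\alpha]$. The affine operator
$$Ax=\sum_ic_i^{-1}(P_ix-v_i)$$
is $\alpha$-inverse strongly monotone and strongly monotone.

Run the method with this $A$. Answer a call $(r_k,x_k)$ in each $H_i$ by applying the rule of Proposition 2.2 to $(r_k/c_i,P_ix_k)$, with the unit vector $2^iv_i$. We obtain operators $B_i',B_i''$ such that the entire run is the run of the method for each of
$$B'=\bigoplus_ic_i^{-1}B_i',\qquad B''=\bigoplus_ic_i^{-1}B_i''.$$
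Both operators are $\theta$-sectorial and have linear graphs. The two problems have unique solutions $p',p''$, whose components are $J_1^{B_i'}v_i$ and $J_1^{B_i''}v_i$.

Suppose that (m) fails on this run. Then only finitely many $r_k$ belong to $[\alpha,2\alpha]$, so some $c_i$ differs from every $r_k$. For this $i$,
$$\|P_i(p'-p'')\|\ge2^{-i}\delta\prod_k\frac{1-\mu(r_k/c_i)^\beta}{1+\mu(r_k/c_i)^\beta}>0.$$
The common sequence of outputs cannot converge weakly to both $p'$ and $p''$. This contradiction proves (ii). □

The next result explains the role of (d).

**Theorem 3.3** *For every bounded positive sequence $\{r_k\}$, there is a method with these parameters whose outputs converge strongly to $P_\Gamma u$ on every solvable problem* (1.1) *in which $B$ satisfies* (d).

*Proof.* If $\sum r_k=\infty$, use Theorem 3.2(i) with $\theta=\pi/2$. Suppose that $\sum r_k<\infty$. After rescaling the operators and parameters, we may take $\alpha=1$.

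Fix $v\in H$ and $\varepsilon\in(0,1)$, and put $p=J_1v$. Since $p=J_r(p+r(v-p))$,
$$\|J_rx-p\|\le\|x-p\|+r\|v-p\|. \tag{3.3}$$
From a point $x$, use the next two parameters $r,r'$ to compute
$$y=J_rx,\qquad y'=J_{r'}y,\qquad g=\frac{y-y'}{r'}+y'-v,$$
$$\gamma=\frac{\varepsilon^2}{2\varepsilon^2+\|g\|^2},\qquad x^+=y'-\gamma g.$$
Monotonicity gives $\langle g,y'-p\rangle\ge\|y'-p\|^2$. Hence
$$\|x^+-p\|^2\le(1-2\gamma)\|y'-p\|^2+\gamma\varepsilon^2.$$
Write $\rho(x)=(\|x-p\|-\varepsilon)_+$. Considering separately $\|y'-p\|\le\varepsilon$ and $\|y'-p\|>\varepsilon$, and using (3.3), we obtain
$$\rho(x^+)\le(1-\gamma/2)\rho(x)+(r+r')\|v-p\|.$$

When this step is repeated, the points $x,y,y'$ remain bounded. Since $\|y-y'\|/r'\le\inf\{\|b\|:b\in By\}$, condition (d) bounds $g$. So $\gamma$ stays away from zero, and after finitely many steps $\prod(1-\gamma/2)\le\varepsilon$. Stop at that point. If $x$ was the initial point, the error is at most
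$$\varepsilon+\varepsilon\|x-p\|+\|v-p\|\sum r_k,$$
where the sum is over the parameters just used.

Apply this procedure in the $n$th step of (2.1), with $x=x^n$, $v=x^n-Ax^n$ and $\varepsilon=(n+1)^{-2}$. Both $\|x-p\|$ and $\|v-p\|$ are $O(1+\|x^n\|)$, and each parameter is used once. Lemma 2.1 applies. □

**Remarks 2**

2.1. The methods of [3] and [9] satisfy (m), because they repeat $c$ and $r_1$, respectively. Suppose instead that iteration $k$ may evaluate only $J_{r_k}$, a bounded number of times, and that $\sum r_k<\infty$. By Theorem 3.2(ii), no deterministic modification of (1.2) then solves all problems (1.1) in infinite dimension. By Theorem 3.3, a convergent method does exist under (d).

2.2. The proof of Theorem 3.2(ii) uses nothing about the form of the outputs. When (m) fails, even the complete infinite list of answers does not determine the solution.

## 4. Examples

Let $\dim H=\infty$. By Lemma 2.2(ii), the linear operators used in Theorem 3.2(ii) for $\theta=\pi/n$ are $n$-cyclically monotone. The theorem therefore gives the exact criterion for each class in the following table.

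| Maximal monotone operators $B$ | Exponent in (m) | $r_k=k^{-s}$ is usable exactly when |
|---|---|---|
| all | $1$ | $\lvert s\rvert\le1$ |
| $3$-cyclically monotone | $3/4$ | $\lvert s\rvert\le4/3$ |
| $n$-cyclically monotone | $n/(2n-2)$ | $\lvert s\rvert\le2-2/n$ |
| $\theta$-sectorial | $\pi/(2\pi-2\theta)$ | $\lvert s\rvert\le2-2\theta/\pi$ |
| subdifferentials | $1/2$ | $\lvert s\rvert\le2$ |

Thus, for every $\theta<\pi/2$, some summable sequences can be used without (d), although $B$ may be nonlinear, multivalued and, for $\theta>0$, without a potential.

The experiments in [3] include the sequences $r_k=1/(k+1)$ and $r_k=1/(k(k+1))$. Without an additional fixed resolvent, the first is usable for all maximal monotone operators. The second is usable for all subdifferentials, but not for the $\theta$-sectorial class with any $\theta>0$.

The criterion also resolves logarithmic borderline cases. The sequence
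$$r_k=\big(k\log^\nu(k+1)\big)^{-1/\beta}$$
is usable for $\mathcal P_\theta$ exactly when $\nu\le1$. Usability is unaffected by rearranging a sequence or by repeating each term a bounded number of times.

## 5. Conclusion

For deterministic methods in infinite-dimensional Hilbert spaces, the single series in (m) decides whether a sequence of resolvent parameters can solve all inclusions (1.1) with a $\theta$-sectorial operator $B$. The same condition governs weak and strong convergence, and affine and nonlinear problems. Under (d), every bounded sequence is usable. We have not treated randomized methods, or found closed formulas for the coefficients in (3.2).

## References

[1] Ahlfors, L.V.: *Conformal Invariants*. McGraw-Hill, New York (1973)

[2] Akhiezer, N.I.: *The Classical Moment Problem*. Oliver and Boyd, Edinburgh (1965)

[3] Anh, N.T.Q., Hoai, P.T.T.: Modified forward-backward splitting methods in Hilbert spaces. East-West J. Math. **22**(1), 13–29 (2020)

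[4] Asplund, E.: A monotone convergence theorem for sequences of nonlinear mappings. Proc. Sympos. Pure Math. **18**, Part 1, 1–9 (1970)

[5] Azizian, W., Scieur, D., Mitliagkas, I., Lacoste-Julien, S., Gidel, G.: Accelerating smooth games by manipulating spectral shapes. AISTATS (2020), arXiv:2001.00602

[6] Bauschke, H.H., Combettes, P.L.: *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed. Springer, Cham (2017)

[7] Borwein, P., Erdélyi, T.: The full Müntz theorem in $C[0,1]$ and $L_1[0,1]$. J. London Math. Soc. **54**, 102–110 (1996)

[8] Brézis, H., Lions, P.-L.: Produits infinis de résolvantes. Israel J. Math. **29**, 329–345 (1978)

[9] Buong, N., Hoai, P.T.T.: Iterative methods for zeros of a monotone variational inclusion in Hilbert spaces. Calcolo **55**, art. 7 (2018)

[10] Garnett, J.B.: *Bounded Analytic Functions*. Academic Press, New York (1981)

[11] Güler, O.: New proximal point algorithms for convex minimization. SIAM J. Optim. **2**, 649–664 (1992)

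[12] Jang, U., Das Gupta, S., Ryu, E.K.: Computer-assisted design of accelerated composite optimization methods: OptISTA. arXiv:2305.15704

[13] Lee, J., Ryu, E.K., Yun, C.: Nesterov acceleration with operator decomposition. arXiv:2604.11105

[14] Lessard, L., Recht, B., Packard, A.: Analysis and design of optimization algorithms via integral quadratic constraints. SIAM J. Optim. **26**, 57–95 (2016)

[15] Monteiro, R.D.C., Svaiter, B.F.: An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. SIAM J. Optim. **23**, 1092–1125 (2013)

[16] Nemirovsky, A.S., Yudin, D.B.: *Problem Complexity and Method Efficiency in Optimization*. Wiley, New York (1983)

[17] Park, J., Ryu, E.K.: Exact optimal accelerated complexity for fixed-point iterations. ICML (2022)

[18] Passty, G.B.: Ergodic convergence to a zero of the sum of monotone operators in Hilbert space. J. Math. Anal. Appl. **72**, 383–390 (1979)

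[19] Takahashi, W., Wong, N.C., Yao, J.C.: Two generalized strong convergence theorems of Halpern's type in Hilbert spaces and applications. Taiwanese J. Math. **16**, 1151–1172 (2012)

[20] Wick, R.F.: Solution of the field problem of the germanium gyrator. J. Appl. Phys. **25**, 741–756 (1954)

[21] Wittmann, R.: Approximation of fixed points of nonexpansive mappings. Arch. Math. **58**, 486–491 (1992)

[22] Zygmund, A.: On certain lemmas of Marcinkiewicz and Carleson. J. Approx. Theory **2**, 249–257 (1969)
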